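# Multiplier drift in observer-based Nash equilibrium seeking: sharp robustness limits at regular equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much perturbation of the costs is tolerated by the seeking algorithm of Zou, Huang, Meng, and Ren (2021), whose players estimate each other's decisions with an observer of gain $\eta$ and never exchange multipliers. The games are strongly monotone and the digraph is strongly connected. The equilibria considered are regular: decisions and multipliers are interior to their ranges, and the convex coupling constraint is active with nonzero partial derivatives. If the constraint has positive second derivative in each player's variable, then at every gain, arbitrarily small perturbations steer the algorithm along any smooth path of regular equilibria. For large $\eta$, the largest permanent displacement from the variational equilibrium caused by a perturbation of small amplitude and energy $E$ is $\Theta(E/\eta)$ if the constraint Hessian there is not diagonal, and $\Theta(E/\eta^2)$ if the constraint is separable with nonzero Hessian, provided these ratios are small. It is zero if the constraint is affine. Finally, in a two-player quadratic game, at every large gain, an arbitrarily small perturbation that tends to zero causes constraint violations of a fixed size infinitely often.

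**Keywords:** Generalized Nash equilibrium; Distributed observer; Time-scale separation; Robustness; Geometric phase

## 1. Introduction

Non-cooperative games describe networks whose users compete for shared resources. A player who sees only its neighbors can estimate the other decisions by consensus and run gradient play on the estimates, over undirected graphs (Gadjov & Pavel, 2019; Ye & Hu, 2017) or directed ones (Tang, Yi, Zhang, & Liu, 2020). A coupling constraint adds a difficulty. Each player may attach its own multiplier to it, so the generalized Nash equilibria typically form a continuum (Facchinei & Kanzow, 2010; Rosen, 1965).

Most algorithms select the variational equilibrium by driving the multipliers to consensus, in discrete time (Yi & Pavel, 2019) or continuous time (Bianchi & Grammatico, 2021). Recent work dispenses with this exchange. In particular, Yin, Hong, and Elia (2026) proved convergence for strongly monotone games with shared linear equality constraints. Linear inequality constraints were considered in Yin (2026a), and an input-to-state stability framework for quadratic games was developed in Yin (2026b).

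The algorithm of Zou, Huang, Meng, and Ren (2021) also exchanges no multipliers, and it has two further features. Its constraint is nonlinear, and each player evaluates that constraint at the output of an observer with gain $\eta$. Their analysis treats the observer error as a bounded disturbance and gives an ultimate bound that shrinks as $\eta$ grows. This suggests that small errors in the cost gradients, due for instance to fluctuating prices or online learning, would enlarge the bound only slightly. With exact information and equal initial multipliers, that is true near a regular equilibrium.

In this paper, it is shown that no finite gain gives such robustness when the constraint is curved. The players see the same motion with different delays, and curvature turns these differences into a steady drift of their multipliers. There are three contributions.

1. If the constraint is curved in every player's variable, arbitrarily small cost perturbations move the algorithm along any smooth path of regular equilibria. This holds for every gain and every strongly connected digraph (Theorem 4.1).
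2. Near a regular variational equilibrium and for large gains, matching upper and lower bounds are proved for the displacement caused by a small perturbation of energy $E$. It has order $E/\eta$, has order $E/\eta^2$, or vanishes, depending only on the type of constraint (Theorem 4.2).
3. In an explicit game, the drift carries the algorithm to unstable equilibria. At all large gains, a vanishing perturbation then prevents practical convergence even to the feasible set (Theorem 5.1).

Several ideas are borrowed. Steering by oscillations comes from nonholonomic control (Brockett, 1982; Murray & Sastry, 1993; Sussmann & Liu, 1991). The area law behind the rate $E/\eta$ is a geometric phase of the kind known in dissipative systems (Landsberg, 1992). Slow drift followed by bursts is familiar from adaptive control (Anderson, 1985; Rohrs, Valavani, Athans, & Stein, 1985). To our knowledge, these effects have not been identified or quantified for private multipliers.

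Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the steering theorem and the energy bounds. Section 5 gives the example, and Section 6 concludes.

**Notations.** The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm in time. The vector of ones is $\mathbf 1$, the standard basis vectors are $e_j$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The conjugate transpose is $\dagger$, the Jacobian of $F$ is $\mathcal JF$, and $(y_j,x_{-j})$ is $x$ with its $j$th entry replaced by $y_j$. Constants $C$ may change from line to line. Except in Section 4.1, where $\eta$ is fixed, they and the constants in $O(\cdot)$ are independent of the gain, the perturbation and time.

## 2. Preliminaries

### 2.1. Two facts on differential equations

Let $A$ be Hurwitz, $\eta\ge1$ and $\dot e=\eta Ae+f$. Young's convolution inequality gives, on every interval $[0,t_1]$,

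$$\|e\|_p\le C\big(|e(0)|+\|f\|_p/\eta\big),\qquad 1\le p\le\infty, \tag{1}$$

where $C$ depends only on $A$.

We also use the center manifold theorem with a parameter (Kuznetsov, 2004, Chapter 5). Suppose that one member of a smooth family of vector fields has an equilibrium with a simple zero eigenvalue and no other eigenvalue on the imaginary axis. Then each nearby member has a locally invariant arc, depending smoothly on the parameter, that contains all of its nearby equilibria.

### 2.2. Graph and observer

Let $\mathcal G$ be a strongly connected digraph on $\{1,\dots,n\}$, $n\ge2$, with Laplacian $L$. Put $a_{ij}=1$ if $i$ receives information from $j$, and $a_{ij}=0$ otherwise. Player $i$ holds an estimate $\hat x_i\in\mathbb R^n$ of the profile $x$, with $\hat x_{ii}=x_i$ and

$$\dot{\hat x}_{ij}=-\eta\Big[\sum_k a_{ik}(\hat x_{ij}-\hat x_{kj})+a_{ij}(\hat x_{ij}-x_j)\Big],\qquad j\ne i. \tag{2}$$

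Let $\tilde x_i=\hat x_i-x$, let $\tilde x$ collect these errors, and let $\tilde x_{*j}=(\tilde x_{ij})_{i\ne j}$. Then

$$\dot{\tilde x}_{*j}=-\eta M_j\tilde x_{*j}-\dot x_j\mathbf 1, \tag{3}$$

where $M_j$ is $L+\operatorname{diag}(a_{1j},\dots,a_{nj})$ without row and column $j$. By strong connectivity, $-M_j$ is Hurwitz.

Both $e^{-M_jt}$ and $M_j\mathbf 1$ are nonnegative. Hence $(e^{-M_jt}M_j\mathbf 1)_i$ is a probability density on $t\ge0$. Let $\tau_{ij}$ be a random variable with this density, and put $\tau_{jj}=0$. Define

$$T_{ij}=\mathbb E\tau_{ij},\qquad V_{ij}=\operatorname{Var}\tau_{ij},\qquad K_{ij}(\zeta)=\mathbb Ee^{-\mathrm i\zeta\tau_{ij}}.$$

The matrices $T$ and $V$ have zero diagonal and positive off-diagonal entries. For $i\neq j$, integration gives

$$T_{ij}=(M_j^{-1}\mathbf 1)_i,\qquad \mathbb E\tau_{ij}^2=2(M_j^{-2}\mathbf 1)_i. \tag{4}$$

If $\tilde x(0)=0$ and we set $x(t)=x(0)$ for $t<0$, variation of constants shows that the observer acts as a random delay:

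$$\hat x_{ij}(t)=\mathbb E\,x_j(t-\tau_{ij}/\eta). \tag{5}$$

## 3. Problem statement

Player $i$ minimizes $f_i(x)$ over $x_i$ in a closed interval $\Omega_i$, subject to $g(x)\le0$. Write $\Omega=\prod_i\Omega_i$, $F_i=\nabla_{x_i}f_i$, $G=\nabla g$ and $H=\nabla^2g$.

**Assumption 3.1.** The functions $f_i$ and $g$ are twice continuously differentiable, $F$ is strongly monotone, $g$ is convex, and $\mathcal G$ is strongly connected.

We perturb the cost of player $i$ to $f_i(x)+u_i(t)x_i$, with $u$ bounded and piecewise continuous. With $\Lambda=[0,\lambda_{\max}]$ and $P$ denoting projection, the algorithm consists of (2) and

$$\dot x_i=-x_i+P_{\Omega_i}\big(x_i-F_i(\hat x_i)-u_i-\lambda_iG_i(\hat x_i)\big), \tag{6a}$$

$$\dot\lambda_i=-\lambda_i+P_\Lambda\big(\lambda_i+g(\hat x_i)\big). \tag{6b}$$

For $u=0$, this is algorithm (13)–(14) of Zou et al. (2021). Its state is $(x,\lambda,\tilde x)$. Neither the observer nor the multiplier equation is perturbed.

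**Definition 3.1.** An interior point $x$ of $\Omega$ is a *regular equilibrium* if $g(x)=0$ and, for all $i$,

$$G_i(x)\ne0,\qquad \ell_i(x):=-F_i(x)/G_i(x)\in(0,\lambda_{\max}).$$

The set of these points is $\mathcal M$. The *rest state* at $x\in\mathcal M$ is $(x,\ell(x),0)$.

Every point of $\mathcal M$ satisfies each player's KKT condition and is therefore a generalized Nash equilibrium. The set $\mathcal M$ is relatively open in the hypersurface $g=0$, and $\ell$ is $C^1$ near it. Near a rest state, and for small $|u|$, the projections in (6) are inactive.

**Assumption 3.2.** The variational equilibrium $x^*$ is regular. That is, $x^*\in\mathcal M$ and $\ell(x^*)=\lambda^*\mathbf 1$ for a scalar $\lambda^*$.

Define

$$J=\mathcal JF(x)+\operatorname{diag}(\lambda)H(x),\qquad \mathcal A=\begin{bmatrix}-J&G\\-G^\top&0\end{bmatrix}.$$

A regular equilibrium is called *stable* if $\mathcal A$ is Hurwitz at its rest state. A star denotes evaluation at the rest state at $x^*$. The next proposition is the benchmark for our results.

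**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, $x^*$ is stable. Replace each $\hat x_i$ by $x$ in (6), and start at $(x^*,\lambda^*\mathbf 1)$. If $\|u\|_\infty$ is small enough, then $|x(t)-x^*|\le C\|u\|_\infty$ for all $t$, and $x(t)\to x^*$ whenever $u(t)\to0$.*

**Proof.** The symmetric part of $J^*$ is positive definite. If $(v,\mu)$ is a unit eigenvector of $\mathcal A^*$ with eigenvalue $s$, then $\operatorname{Re}s=-\operatorname{Re}v^\dagger J^*v$. This is negative, since $v=0$ would force $G^*\mu=0$ and hence $\mu=0$.

With exact information, all multipliers solve the same scalar equation and remain equal. The system in $(x,-\lambda_1)$ has Jacobian $\mathcal A^*$. The claims follow from the perturbation theory of exponentially stable equilibria (Khalil, 2002, Chapter 9). ■

The problem is to determine how much of Proposition 3.1 survives at a finite gain.

## 4. Main results

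We first construct perturbations that move the algorithm between equilibria. We then find the order of the energy needed to do so.

### 4.1. Perturbation synthesis

Fix $\eta>0$. For a frequency $\nu>0$, let $D_i=\operatorname{diag}(K_{i1}(\nu/\eta),\dots,K_{in}(\nu/\eta))$ and

$$q_i(y,v)=\tfrac14(D_iv)^\dagger H(y)D_iv,\qquad v\in\mathbb C^n.$$

To second order, $q_i$ is the mean violation seen by player $i$ when the profile is $y+\operatorname{Re}(ve^{\mathrm i\nu t})$ and $g(y)=0$. Call $\nu$ *admissible* for a path $y:[0,1]\to\mathcal M$ if, for each $s$, every vector in $\mathbb R^n$ is a finite sum of vectors $q(y(s),v)$ plus a real multiple of $\mathbf 1$.

**Lemma 4.1.** *Let Assumption 3.1 hold and let $y:[0,1]\to\mathcal M$ be continuous.*

*(1) If $H_{jj}(y(s))>0$ for all $j$ and $s$, every sufficiently large $\nu$ is admissible.*

*(2) Suppose that, for each $s$, the pairs $\{j,k\}$ with $H_{jk}(y(s))\ne0$ form a connected graph on all the players. Suppose also that $\Pi T$ is injective on $\mathbf 1^\perp$, which holds if $\mathcal G$ is undirected or a directed ring. Then every sufficiently small $\nu$ is admissible.*

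**Proof.** See Appendix A. ■

**Theorem 4.1.** *Let Assumption 3.1 hold and let $\eta>0$ be arbitrary. Let $y:[0,1]\to\mathcal M$ be a $C^1$ path on which $H_{jj}>0$ for all $j$. For every $\varepsilon>0$ there is $\rho>0$ with the following property. Given $\theta>0$ and $\lambda^1$ with $|\lambda^1-\ell(y(1))|\le\rho$, some $u$ with $\|u\|_\infty\le\varepsilon$ takes the algorithm in finite time from the rest state at $y(0)$ to within $\theta$ of $(y(1),\lambda^1,0)$.*

**Proof.** We prescribe $x(t)$ and then solve for $u$. We may assume $\theta\le\rho$. Fix any admissible $\nu$ and put

$$\lambda^\circ(s)=\ell(y(s))+s\big(\lambda^1-\ell(y(1))\big),\qquad h_i=(\lambda_i^\circ)'+\frac1\eta\sum_jT_{ij}G_j(y)y_j'.$$

*Step 1: amplitudes.* We find smooth $v:[0,1]\to\mathbb C^n$ and $w:[0,1]\to\mathbb R^n$, compactly supported in $(0,1)$, such that

$$\Big|\int_0^s\big(q(y,v)+(G(y)^\top w)\mathbf 1-h\big)\Big|\le\frac\theta2,\qquad 0\le s\le1. \tag{7}$$

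By admissibility, continuity and compactness, $[0,1]$ splits into finitely many intervals, on each of which

$$\Big|\sum_{l=1}^k q(y(s),v^l)+\kappa\mathbf 1-h(s)\Big|\le\frac\theta6$$

for constant $v^1,\dots,v^k$ and $\kappa$. On such an interval, let $w=\kappa G(y)/|G(y)|^2$, and let $v$ cycle through the values $\sqrt k\,v^l$, spending equal time on each. Fast enough cycling gives (7) with $\theta/3$ on the right. Approximating $v$ in $L^2$ and $w$ in $L^1$ by smooth compactly supported functions gives (7).

*Step 2: motion.* Extend $y$, $v$ and $w$ as constants to $s<0$. For small $a>0$, put $s=a^2t$ and

$$x(t)=y(s)+a\operatorname{Re}\big(v(s)e^{\mathrm i\nu t}\big)+a^2w(s),\qquad 0\le t\le a^{-2}.$$

By (5), $\hat x_i=y(s)+a\operatorname{Re}(\hat v_i(s)e^{\mathrm i\nu t})+a^2\hat w_i(s)$. Here, with $s_{ij}=s-a^2\tau_{ij}/\eta$,

$$\hat v_{ij}=\mathbb E\big[v_j(s_{ij})e^{-\mathrm i\nu\tau_{ij}/\eta}\big],\qquad \hat w_{ij}=\mathbb E\Big[w_j(s_{ij})+\frac{y_j(s_{ij})-y_j(s)}{a^2}\Big].$$

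The functions $\hat v_i$, $\hat v_i'$ and $\hat w_i$ are bounded uniformly in $a$. For each $s>0$, dominated convergence gives $\hat v_i\to D_iv$ and $\hat w_{ij}\to w_j-T_{ij}y_j'/\eta$ as $a\to0$.

Define $\lambda_i(t)=\ell_i(y(0))+\int_0^tg(\hat x_i)$. Since $g(y)=0$, Taylor's formula at $y(s)$ gives, uniformly in $s$,

$$\frac{d\lambda_i}{ds}=\frac1a\operatorname{Re}\big(G^\top\hat v_ie^{\mathrm i\nu s/a^2}\big)+\frac14\operatorname{Re}\big(\hat v_i^\top H\hat v_ie^{2\mathrm i\nu s/a^2}\big)+\frac14\hat v_i^\dagger H\hat v_i+G^\top\hat w_i+o(1).$$

The integral of the first term is $O(a)$, by integration by parts. The integral of the second tends to zero by the Riemann–Lebesgue lemma, uniformly in its upper limit. The sum of the next two converges in $L^1$ to

$$q_i(y,v)+G^\top w-\frac1\eta\sum_jT_{ij}G_jy_j'.$$

Hence (7) yields $|\lambda(t)-\lambda^\circ(s)|\le\theta/2+o(1)$ uniformly.

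*Step 3: perturbation.* Set $u_i=-\dot x_i-F_i(\hat x_i)-\lambda_iG_i(\hat x_i)$. The quantities $x-y$, $\tilde x$, $\dot x$ and $\dot\lambda$ are $O(a)$, and $F_i(y)+\ell_i(y)G_i(y)=0$. For small $a$, it follows that

$$|u|\le2\rho\max_s|G(y(s))|+O(a).$$

Choose $\rho$ small and then $a$ small. Then $|u|\le\varepsilon$, and the arguments $x_i+\dot x_i$ and $\lambda_i+\dot\lambda_i$ of the projections lie in $\Omega_i$ and $\Lambda$. The motion therefore solves (2) and (6), and it ends within $\theta$ of the target. ■

**Remark 4.1.** The proof works with any admissible frequency. Under the conditions of Lemma 4.1(2), the oscillation can thus be arbitrarily slow compared with the observer.

### 4.2. Energy analysis

We separate the motion toward $\mathcal M$ from the motion along it. The former is measured by the residual

$$r=(r_x,r_g)=\big(F(x)+\operatorname{diag}(\lambda)G(x),\ g(x)\big)\in\mathbb R^{n+1}.$$

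Put $\bar u=(u,0)$. Near a rest state, with the projections inactive, (6) and the chain rule give

$$\dot x=-r_x-u+O(|\tilde x|),\qquad \dot\lambda=r_g\mathbf 1+O(|\tilde x|),\qquad \dot r=\mathcal A(r+\bar u)+O(|\tilde x|). \tag{8}$$

**Lemma 4.2.** *Let Assumption 3.1 hold and let $\bar x\in\mathcal M$ be stable. There are $\rho,\eta_0>0$ such that the following hold for all $\eta\ge\eta_0$.*

*(1) Suppose that on $[0,t_1]$ the state is within $\rho$ of the rest state at $\bar x$ and $|u|\le\rho$. Then, on that interval and for $1\le p\le\infty$,*

$$\|r\|_p+\|\dot x\|_p+\|\dot\lambda\|_p+\|\tilde x\|_p\le C\big(\|u\|_p+|r(0)|+|\tilde x(0)|\big).$$

*If the solution starts at rest, then also $\|\tilde x\|_p\le C\|u\|_p/\eta$.*

*(2) Let $u=0$. Given a neighborhood of $\bar x$ in $\mathcal M$, every solution starting close enough to the rest state at $\bar x$ converges to the rest state at a point of that neighborhood. The required closeness is independent of $\eta$.*

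**Proof.** See Appendix B. ■

Next, we construct a coordinate along $\mathcal M$. The map $(x,\lambda)\mapsto(r,\Pi\lambda)\in\mathbb R^{n+1}\times\mathbf 1^\perp$ is a $C^1$ diffeomorphism near $(x^*,\lambda^*\mathbf 1)$. Indeed, a vector in the kernel of its derivative has the form $(v,\mu\mathbf 1)$ with $J^*v+\mu G^*=0$ and $G^{*\top}v=0$, so it vanishes because $\mathcal A^*$ is invertible.

Let $X(r,\delta)$ be the $x$-component of the inverse map, and let $Y(z)=X(0,z)\in\mathcal M$. Since $z=\Pi\ell(Y(z))$,

$$|z|/C\le|Y(z)-x^*|\le C|z|. \tag{9}$$

Let $W$ be the matrix with $W_{ij}=(M_j^{-1}\tilde x_{*j})_i$ for $i\ne j$ and $W_{jj}=0$. Let $\Psi_j(x,y)=g(x)-g(y_j,x_{-j})$. Define $z\in\mathbf 1^\perp$ implicitly by

$$z=\Pi\Big(\lambda+\frac1\eta WG(x)+\frac1\eta T\Psi(x,Y(z))\Big), \tag{10}$$

and put $y=Y(z)$ and $\xi=x-y$. The two correction terms in (10) remove everything linear from the drift of $\Pi\lambda$.

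**Proposition 4.1.** *Let Assumptions 3.1 and 3.2 hold. For large $\eta$, and on a fixed neighborhood of the rest state at $x^*$, (10) defines a $C^1$ function $z$ of the state that vanishes at that rest state. It satisfies*

$$|\xi|+\eta|z-\Pi\lambda|\le C(|r|+|\tilde x|). \tag{11}$$

*Along solutions with inactive projections,*

$$\dot z=\big(I+O(1/\eta)\big)\,\Pi\Big(\frac1\eta Tb+d\Big), \tag{12}$$

*where*

$$b_j=\sum_{k\ne j}\big(G_k(x)-G_k(y_j,x_{-j})\big)\dot x_k,\qquad d_i=g(\hat x_i)-g(x)-G(x)^\top\tilde x_i+\frac1\eta\big(WH(x)\dot x\big)_i.$$

**Proof.** Within a small distance $\rho$ of the rest state, the right side of (10) has norm at most $\rho+C(\rho+|z|)/\eta$, and its derivative in $z$ is $O(1/\eta)$. It is therefore a contraction of the ball $|z|\le3\rho$. The implicit function theorem shows that its fixed point is $C^1$ in the state.

From (10), $|z-\Pi\lambda|\le C(|\tilde x|+|\xi|)/\eta$. Since $\xi=X(r,\Pi\lambda)-X(0,z)$, we also have $|\xi|\le C(|r|+|z-\Pi\lambda|)$. These two inequalities give (11).

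By (3), (4) and the chain rule,

$$\dot W_{ij}=-\eta\tilde x_{ij}-T_{ij}\dot x_j,\qquad \dot\Psi_j=G_j(x)\dot x_j+b_j-G_j(y_j,x_{-j})\dot y_j.$$

Differentiate (10), using $\dot\lambda_i=g(\hat x_i)$ and $\Pi\mathbf 1=0$. The terms $T_{ij}G_j(x)\dot x_j$ cancel. The term containing $\dot y=\mathcal JY(z)\dot z$ is an $O(1/\eta)$ matrix times $\dot z$. Moving it to the left gives (12). ■

We distinguish three types of constraint:

- **(C1)** $H^*$ has a nonzero off-diagonal entry.
- **(C2)** $g(x)=\sum_jg_j(x_j)$ near $x^*$, and $H^*\ne0$.
- **(C3)** $g$ is affine near $x^*$.

Every quadratic constraint is of exactly one type.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, and start the algorithm at the rest state at $x^*$. Put $m=1$ in case (C1) and $m=2$ in case (C2). There are positive constants $\eta_0,\varepsilon_0,c_1,c_2$, depending only on the game, the graph and $\lambda_{\max}$, such that the following hold for every $\eta\ge\eta_0$.*

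*(1) In cases (C1) and (C2), let $\|u\|_\infty\le\varepsilon_0$ and $E:=\|u\|_2^2\le\varepsilon_0\eta^m$. Then $x(t)$ converges to some $x^\infty\in\mathcal M$, and*

$$|x^\infty-x^*|\le c_2E/\eta^m.$$

*(2) In cases (C1) and (C2), let $0<\varepsilon\le\varepsilon_0$ and $0<E\le\varepsilon_0\eta^m$. There is a smooth compactly supported $u$ with $\|u\|_\infty+\|\dot u\|_\infty\le\varepsilon$ and $\|u\|_2^2=E$ for which*

$$|x^\infty-x^*|\ge c_1E/\eta^m.$$

*(3) In case (C3), let $\|u\|_\infty\le\varepsilon_0$. Then $|x(t)-x^*|\le c_2\|u\|_\infty$ for all $t$, and $x(t)\to x^*$ whenever $u\in L^2$.*

**Proof.** *Upper bounds.* While the state stays in the neighborhoods of Lemma 4.2 and Proposition 4.1,

$$\|r\|_2+\|\dot x\|_2+\|\xi\|_2+\eta\|\tilde x\|_2\le C\sqrt E,\qquad |r|+|\tilde x|\le C\|u\|_\infty. \tag{13}$$

Moreover, $|b|\le C|\xi||\dot x|$ and $|d|\le C|\tilde x|(|\tilde x|+|\dot x|/\eta)$. The Cauchy–Schwarz inequality gives

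$$\|b\|_1\le CE,\qquad \|d\|_1\le CE/\eta^2. \tag{14}$$

In case (C2), $b=0$. Hence $\|\dot z\|_1\le CE/\eta^m$ in both cases (C1) and (C2). In case (C3), $b=d=0$, so $z=0$ regardless of $E$.

By (11) and (13), the coordinates $r$, $\Pi\lambda$ and $\tilde x$ are all $O(\varepsilon_0)$. For small $\varepsilon_0$, the state therefore never leaves the neighborhoods, and the estimates hold on $[0,\infty)$.

If $E<\infty$, then $r$ and $\tilde x$ are square integrable with bounded derivatives, so they tend to zero. Thus $\xi\to0$ and $x\to Y(z(\infty))$. Part (1) follows from (9). Part (3) follows from $x-x^*=\xi$, (11) and (13).

*Lower bounds.* Fix a nonzero smooth $\chi:\mathbb R\to\mathbb R^n$ with support in $(0,1)$, to be specified below. Define

$$\varphi(t)=a\sum_{l=0}^{N-1}\chi(t-l),\qquad u=-\ddot\varphi-J^*\dot\varphi-G^*G^{*\top}\varphi.$$

Then $\|u\|_2^2=Na^2E_\chi$, where $E_\chi$ does not depend on $a$ or $N$. It is positive, because a homogeneous linear differential equation has no nonzero compactly supported solution. Choose $a$ so that $Na^2E_\chi=E$. For large $N$, we have $\|u\|_\infty+\|\dot u\|_\infty\le\varepsilon$. The first three derivatives of $\varphi$ have $L^2$ norm $O(\sqrt E)$.

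Below, $o(1)$ tends to zero as $\varepsilon_0\to0$ and $\eta_0\to\infty$, uniformly in $\eta$, $E$ and $N$. The function

$$r^0=\big(J^*\dot\varphi+G^*G^{*\top}\varphi,\ G^{*\top}\dot\varphi\big)$$

satisfies $\dot r^0=\mathcal A^*(r^0+\bar u)$ and $r^0(0)=0$. Subtract this equation from (8), where $\mathcal A=\mathcal A^*+o(1)$. Then (1) and (13) give $\|r-r^0\|_2=o(1)\sqrt E$.

At rest, the derivative of $(r,\Pi\lambda)$ sends $(\dot\varphi,(G^{*\top}\varphi)\mathbf 1)$ to $(r^0,0)$. Hence $\partial_rX(0,0)r^0=\dot\varphi$. By (11),

$$\xi=\partial_rX(0,0)r+o(1)(|r|+|\tilde x|).$$

Together with (8) and $-r^0_x-u=\ddot\varphi$, this yields

$$\|\xi-\dot\varphi\|_2+\|\dot x-\ddot\varphi\|_2=o(1)\sqrt E. \tag{15}$$

Next, $e=\eta\tilde x_{*j}+\ddot\varphi_jM_j^{-1}\mathbf 1$ starts at zero and satisfies

$$\dot e=-\eta M_je+\eta(\ddot\varphi_j-\dot x_j)\mathbf 1+\varphi_j^{(3)}M_j^{-1}\mathbf 1.$$

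By (1) and (15), for every $j$,

$$\|\eta\tilde x_{*j}+\ddot\varphi_jM_j^{-1}\mathbf 1\|_2=o(1)\sqrt E. \tag{16}$$

In case (C1), choose $j\ne k$ with $H^*_{jk}\ne0$. Take $\chi_k\ne0$ and $\chi_j=\dot\chi_k$, and set the other components to zero. The signed area

$$S=\int\dot\chi_j\ddot\chi_k=-\int\dot\chi_k\ddot\chi_j$$

is positive. For each $l$, we have $b_l=\xi_l\sum_{l'\ne l}H^*_{ll'}\dot x_{l'}+o(1)|\xi||\dot x|$. By (15) and Cauchy–Schwarz,

$$\int_0^\infty b=Na^2SH^*_{jk}(e_j-e_k)+o(1)E.$$

Now (12) and (14) give

$$z(\infty)=\frac E\eta\Big(\frac{SH^*_{jk}}{E_\chi}\,\Pi T(e_j-e_k)+o(1)\Big). \tag{17}$$

The vector $T(e_j-e_k)$ has $j$th entry $-T_{jk}<0$ and $k$th entry $T_{kj}>0$. So the leading term in (17) is nonzero.

In case (C2), choose $j$ with $H^*_{jj}>0$, and let $\chi_j$ be the only nonzero component. By (4) and (16), up to errors of $L^2$ norm $o(1)\sqrt E$,

$$\eta\tilde x_i=-T_{ij}\ddot\varphi_je_j,\qquad \eta W_{ij}=-\tfrac12\ddot\varphi_j\,\mathbb E\tau_{ij}^2.$$

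Taylor's formula for $d_i$, together with (15), gives

$$\eta^2\int_0^\infty d_i=\tfrac12H^*_{jj}\big(T_{ij}^2-\mathbb E\tau_{ij}^2\big)\|\ddot\varphi_j\|_2^2+o(1)E.$$

Since $b=0$, it follows that

$$z(\infty)=-\frac E{\eta^2}\Big(\frac{H^*_{jj}\|\ddot\chi_j\|_2^2}{2E_\chi}\,\Pi Ve_j+o(1)\Big). \tag{18}$$

Here $\Pi Ve_j\ne0$, because $V_{jj}=0<V_{ij}$ for $i\ne j$. Taking $\varepsilon_0$ small and $\eta_0$ large, part (2) follows from (9), (17) and (18). ■

**Remark 4.2.** With $E=\varepsilon_0\eta^m$, the displacement is at least $c_1\varepsilon_0$, however large the gain and however small the amplitude. Since $\|u\|_p^p\le\varepsilon^{p-2}E$, such a perturbation can be made arbitrarily small in $L^p$ for any $p>2$. The exponent $2$ in part (1) therefore cannot be increased. The rate $E/\eta$ is governed by the means of the observer delays, and the rate $E/\eta^2$ by their variances. For constraints outside (C1)–(C3), the proof gives part (1) with $m=1$, and no lower bound is claimed.

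## 5. Example

The solutions constructed so far stay close to the set of equilibria. In this section, it is shown that closeness to that set can be lost as well. Consider two players with $a_{12}=a_{21}=1$, $\Omega_i=[-3,3]$, $\lambda_{\max}=30$, and

$$f_1=\tfrac12(x_1-100)^2,\qquad f_2=\tfrac12x_2^2,\qquad g=x_1^2+x_1x_2+x_2^2-4. \tag{19}$$

The constraint is the two-player version of the one simulated in Zou et al. (2021).

**Theorem 5.1.** *The game (19) satisfies Assumptions 3.1 and 3.2. There are $\gamma,\eta_0>0$ with the following property. For every $\eta\ge\eta_0$ and $\varepsilon>0$, there is a perturbation with $\|u\|_\infty\le\varepsilon$ and $u(t)\to0$ such that the solution starting at rest at $x^*$ satisfies*

$$\limsup_{t\to\infty}g(x(t))\ge\gamma.$$

**Proof.** Assumption 3.1 is immediate.

*Step 1: equilibria.* Follow the arc of $g=0$ from $(2,0)$ to $(4,-2)/\sqrt3$ in the direction $\vartheta=(G_2,-G_1)$. A prime denotes differentiation along $\vartheta$. On the open arc, $G_2>0$ and $G_1=(16-3x_2^2)^{1/2}\in(2\sqrt3,4)$. Thus $\ell_1=(100-x_1)/G_1\in(24,29)$. Also, $\ell_2=-x_2/G_2$ increases strictly from $0$ to $\infty$, since $-x_2'=G_1>0$ and $G_2'=-3x_1<0$.

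Let $\delta=\ell_1-\ell_2$. It equals $49/2$ at $(2,0)$. It is positive up to the point $(16/7,-6/7)$, where $\ell_2=3/2$ and $\delta=645/26>49/2$. It tends to $-\infty$ at the end of the arc.

Let $x^*$ be the first zero of $\delta$, and let $\mathcal C$ be the subarc from $(2,0)$, excluded, to $x^*$, included. There $0<\ell_2\le\ell_1<30$, so $\mathcal C\subset\mathcal M$ and Assumption 3.2 holds. The function $\delta$ attains its maximum over $\mathcal C$ at an interior point $x^f$. By analyticity, $\delta'>0$ just before $x^f$ and $\delta'<0$ just after it.

*Step 2: a connecting orbit.* Consider the unperturbed system with exact information and inactive projections. It conserves $\lambda_1-\lambda_2$. On each level set it is a system in $(x,-\lambda_2)$, whose Jacobian at an equilibrium is $\mathcal A$. The characteristic polynomial is

$$s^3+(\operatorname{tr}J)s^2+(\det J+|G|^2)s+\vartheta^\top J\vartheta.$$

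Here $J=I+\operatorname{diag}(\lambda)H$ has positive trace and determinant. Differentiating $F+\operatorname{diag}(\ell)G=0$ along $\mathcal C$ gives $\vartheta^\top J\vartheta=-G_1G_2\delta'$. At $x^f$, there is thus a simple zero root, and the other two roots have negative real parts.

Fix a level slightly below $\delta(x^f)$. It contains exactly two nearby equilibria, $x^-$ before $x^f$ and $x^+$ after it. By the sign of the constant coefficient, $x^+$ is stable, while $x^-$ has one positive eigenvalue $\sigma$ and two stable ones.

Both lie on the invariant arc of Section 2.1. The part of that arc between them is an orbit $\mathcal O$, which must run from $x^-$ to $x^+$. If the level is close enough to $\delta(x^f)$, the projections are inactive near $\mathcal O$. Along this orbit,

$$\int_{-\infty}^\infty g(x(t))\,dt=\ell_2(x^+)-\ell_2(x^-)>0.$$

Hence $g$ takes some value $2\gamma>0$ on $\mathcal O$.

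*Step 3: following the orbit with the observer.* The orbit $\mathcal O$ is a branch of the smooth unstable curve of $(x^-,\ell(x^-))$. In the four-dimensional $(x,\lambda)$-space, the other three eigenvalues at this point have nonpositive real parts. Choose smooth local coordinates $(\alpha,\beta)\in\mathbb R\times\mathbb R^3$ in which the linearization is block diagonal, the unstable curve is $\beta=0$, and $\alpha>0$ on $\mathcal O$. The algorithm with the observer and $u=0$ then reads

$$\dot\alpha=\sigma\alpha+O(\alpha^2+|\beta|^2+|\tilde x|),\qquad \dot\beta=B\beta+O\big((|\alpha|+|\beta|)|\beta|+|\tilde x|\big).$$

After a linear change of $\beta$, we have $\beta^\top B\beta\le\sigma|\beta|^2/8$.

The derivative of $\alpha$ in the direction $(0,\mathbf 1)$ is nonzero. Otherwise a left $\sigma$-eigenvector of $\mathcal A$ would have last entry zero, and $-\sigma$ would be an eigenvalue of $J$, whose trace and determinant are positive. So there is a constant $\Theta$ such that, for small $\rho$ of the appropriate sign, the state $(x^-,\ell(x^-)+\rho\mathbf 1,0)$ lies in the open set

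$$\mathcal R=\{0<\alpha<\alpha_0,\ |\beta|<\Theta\alpha,\ |\tilde x|<\eta^{-1/2}\alpha\}.$$

Fix $\alpha_0$ small and let $\eta$ be large. Since $M_j=2$, at points of the closure of $\mathcal R$ with $\alpha>0$ we have

$$\frac\sigma2\alpha\le\dot\alpha\le2\sigma\alpha,\qquad D^+|\tilde x|\le-2\eta|\tilde x|+C\alpha,\qquad D^+\frac{|\beta|}\alpha\le-\frac\sigma4\frac{|\beta|}\alpha+C\eta^{-1/2},$$

where $D^+$ is the upper Dini derivative. Hence a solution starting in $\mathcal R$ leaves it through $\alpha=\alpha_0$. This takes time at least $(2\sigma)^{-1}\ln(\alpha_0/\alpha(0))$. At the exit, therefore,

$$|\beta|/\alpha_0\le\Theta\,(\alpha(0)/\alpha_0)^{1/8}+C\eta^{-1/2}.$$

Afterwards, (3) keeps $\tilde x=O(\eta^{-1/2})$ while the solution is near $\mathcal O$. By Gronwall's inequality, the solution follows $\mathcal O$ over any fixed time interval, with an error that tends to zero as $\alpha(0)\to0$ and $\eta\to\infty$.

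Apply Lemma 4.2(2) at $x^+$. We obtain $\alpha_1,\eta_0>0$ such that, for $\eta\ge\eta_0$, every unperturbed solution starting in $\mathcal R_1=\mathcal R\cap\{\alpha<\alpha_1\}$ reaches $g\ge\gamma$ and then converges to the rest state at a point of $\mathcal C$.

*Step 4: repetition.* Fix $\eta\ge\eta_0$. Suppose that, with $u=0$ from the current time on, the solution would converge to the rest state at some $x^k\in\mathcal C$. This holds initially, with $x^1=x^*$.

Since $H_{11}=H_{22}=2$, Theorem 4.1 provides a perturbation of amplitude at most $\varepsilon/k$ that takes this rest state into the open set $\mathcal R_1$. By continuous dependence, the same perturbation works from all sufficiently close states.

Wait with $u=0$, for at least one time unit, until the state is that close. Apply the perturbation, and then set $u=0$ until $g\ge\gamma$. Step 3 shows that this happens and that the hypothesis holds again, with some $x^{k+1}\in\mathcal C$. Repeating for $k=1,2,\dots$ completes the proof. ■

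**Remark 5.1.** For small $\varepsilon$, the algorithm with exact information converges to $x^*$ under the same perturbation, by Proposition 3.1. With the observer, there is no ultimate bound on the distance to the feasible set that tends to zero with $\|u\|_\infty+1/\eta$.

**Remark 5.2.** Inequality (25) of Zou et al. (2021) would give such a bound, since $u$ enters (6) in the same way as the observer error. Its derivation treats the map $(x,\lambda)\mapsto(F+\operatorname{diag}(\lambda)G,\,-g\mathbf 1)$ as monotone. The symmetric part of the Jacobian of this map has a zero diagonal block and the off-diagonal block $(\operatorname{diag}(G)-G\mathbf 1^\top)/2$. It is therefore indefinite wherever $G\ne0$. None of the proofs above uses that inequality, and we do not claim that the unperturbed algorithm fails to converge in (19).

## 6. Conclusion

Observer delay and constraint curvature together turn small cost fluctuations into lasting disagreement among private multipliers. Near a regular variational equilibrium and at large gain, a fixed small displacement requires energy of order $\eta$ if the constraint Hessian is not diagonal, and of order $\eta^2$ if the constraint is separable and curved. With an affine constraint, small perturbations of finite energy leave no displacement. For the curved types, a larger gain raises the energy needed but does not reduce the displacement that small perturbations can eventually produce. The example shows that the drift can also cause recurrent constraint violations whose size does not shrink with the gain.

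## Appendix A. Proof of Lemma 4.1

Since $q$ is homogeneous of degree two in $v$, admissibility means that the vectors $\Pi q(y(s),v)$ positively span $\mathbf 1^\perp$. A finite family does so exactly when zero is interior to its convex hull in $\mathbf 1^\perp$. This property persists under small changes of the family. Put $\zeta=\nu/\eta$.

(1) For $i\ne j$, the variable $\tau_{ij}$ has a density, so $K_{ij}(\zeta)\to0$ as $\zeta\to\infty$. Hence

$$4q(y,e_j)/H_{jj}(y)=\big(|K_{ij}(\zeta)|^2\big)_i\to e_j,$$

independently of $y$. The vectors $\Pi e_j$ span $\mathbf 1^\perp$ and sum to zero, so they span it positively.

(2) As $\zeta\to0$, $K_{ij}(\zeta)=1-\mathrm i\zeta T_{ij}+O(\zeta^2)$. For $j\ne k$, this gives, uniformly on the path,

$$\zeta^{-1}\Pi q(y,e_j\pm\mathrm ie_k)=\mp\tfrac12H_{jk}(y)\,\Pi T(e_j-e_k)+O(\zeta).$$

By connectivity, the vectors $e_j-e_k$ with $H_{jk}(y)\ne0$ span $\mathbf 1^\perp$. By injectivity, so do their images under $\Pi T$. Both signs are available, so the limiting family spans positively. Compactness of $[0,1]$ gives admissibility for all small $\zeta$.

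It remains to check injectivity for the two stated classes of graphs. By (4), the matrix $R=\mathbf 1\mathbf 1^\top-LT$ has entries

$$R_{ij}=a_{ij}T_{ij}\quad(i\ne j),\qquad R_{jj}=1+\sum_ka_{jk}T_{kj}.$$

For an undirected graph, $R$ is strictly diagonally dominant by columns. The same holds for a directed ring, where each column has a single nonzero off-diagonal entry, equal to $1/2$. If $\mathbf 1^\top v=0$ and $\Pi Tv=0$, then $Rv=0$, and hence $v=0$. ■

## Appendix B. Proof of Lemma 4.2

(1) Let $\bar{\mathcal A}$ be the value of $\mathcal A$ at the rest state at $\bar x$. For small $\rho$, (8) holds with $\mathcal A-\bar{\mathcal A}$ as small as desired. Apply (1) to (8), with the matrix $\bar{\mathcal A}$ and gain one, and absorb the term $(\mathcal A-\bar{\mathcal A})r$. Apply (1) also to (3). This gives

$$\|r\|_p\le C\big(|r(0)|+\|u\|_p+\|\tilde x\|_p\big),\qquad \|\tilde x\|_p\le C\big(|\tilde x(0)|+\|\dot x\|_p/\eta\big).$$

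By (8), $\|\dot x\|_p+\|\dot\lambda\|_p\le C(\|r\|_p+\|u\|_p+\|\tilde x\|_p)$. Substitute the first two inequalities into this one. For large $\eta$, the term $C\|\dot x\|_p/\eta$ is absorbed on the left, and both claims follow.

(2) Use part (1) with $p=1$ for $(\dot x,\dot\lambda)$ and with $p=\infty$ for $\tilde x$. The distance from the rest state stays below $C$ times its initial value, so the estimates hold for all time if that value is small. The pair $(x,\lambda)$ then has finite length and converges. The functions $r$ and $\tilde x$ are integrable with bounded derivatives, so they tend to zero. The limit is therefore the rest state at a nearby point of $\mathcal M$. ■
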